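\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\title{Neural ODEs on Manifolds: A First-Order Proof of Universal Approximation under the Bracket Generating Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned model of a rotating body should return states that lie on the manifold where the body evolves. Elamvazhuthi, Zhang, Oymak and Pasqualetti introduced neural ordinary differential equations (ODEs) with this property. They proved that, under a bracket generating condition, these ODEs uniformly approximate every diffeomorphism isotopic to the identity. Their proof relies on a controllability theorem for the diffeomorphism group and on weak convergence of controls. In this paper we give a short, self-contained proof that uses neither. We consider the vector fields $V$ for which the network reproduces a single Euler step $x+hV(x)$ with error $o(h)$. First-order calculus shows that every smooth tangent field is of this kind, and one telescoping sum then gives the theorem. The proof needs weaker assumptions on the activation function than the original one. It also applies unchanged to the discrete residual networks used on $\mathbb{S}^2$ and $SO(3)$.
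\end{abstract}

\section{Introduction}

The attitude of a satellite and the direction of a robot link are points of compact manifolds, and a prediction that leaves the manifold has no physical meaning. Neural ODEs \cite{chen}, the continuous-depth form of residual networks (ResNets), offer a simple remedy, which is to let the state move only along vector fields tangent to the manifold. One then has to ask how much expressive power survives when only a few such fields are available and each is driven by a single neuron.

Elamvazhuthi, Zhang, Oymak and Pasqualetti \cite{ezop} showed that, if the fields are bracket generating, such a network approximates every diffeomorphism isotopic to the identity. They first obtain feedback controls from a theorem of Agrachev and Caponigro \cite{ac}, which rests on the orbit theorem and on the fragmentation and local factorization of diffeomorphisms. They then replace the feedbacks by wide networks with bounded Lipschitz constants, replace those by rapidly switching neurons \cite{egbo}, and pass to the limit using weak convergence \cite{pog} and the Arzel\`a--Ascoli theorem. A second approach is provided by theorems of Chow type on diffeomorphism groups, such as \cite[Proposition 3]{at}, \cite[Theorem 5.1]{as} and \cite[Theorem 1]{ak}. In its most direct form, one shows that the fields whose flows can be approximated form a Lie algebra, by means of the Lie--Trotter and commutator product formulas; see \cite[Proposition B.1]{bgh} and \cite[Sections 2.2 and 4]{bp}. This is the work closest to ours. These results are stated for smooth fields, so an activation such as ReLU calls for a further approximation step.

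In this paper, we prove the theorem of \cite{ezop} without any of these results. Instead of asking which \emph{flows} the network can approximate, we ask which \emph{velocities} it can approximate at the identity map. Stability under limits, sums and brackets, each of which is a convergence theorem for flows, then reduces to the triangle inequality and the chain rule. Errors have to be propagated in time only once, along the smooth target isotopy. The individual devices are classical. The set of velocities is a tangent cone in the sense of set-valued analysis \cite{af}, and a smooth analogue for subgroups of diffeomorphisms is studied in \cite{hm}. Producing sums by composition and brackets by conjugation is the textbook construction of the Lie algebra of a matrix group, and conjugation also underlies the orbit theorem \cite{suss}. The telescoping sum is the ``Lady Windermere's fan'' of numerical analysis \cite{hnw}. Our contribution is to show that these devices, used in the uniform norm, suffice for the whole theorem.

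\section{Notation}

Throughout, $\M\subseteq\R^d$ is a compact smooth embedded manifold without boundary, and $I$ is its identity map. For $F:\M\to\R^d$ we write $\|F\|=\sup_{x\in\M}|F(x)|$, and $o(h)$ stands for a map whose norm is $o(|h|)$ as $h\to0$. Note that $\|F\circ\Psi\|\le\|F\|$ for every $\Psi:\M\to\M$. A smooth $\R^d$-valued map on $\M$, or on $[0,1]\times\M$, has a smooth compactly supported extension to the ambient space. Hence it is Lipschitz for the Euclidean distance, and its first-order Taylor expansion has a uniform quadratic remainder.

A \emph{vector field} is a continuous map $V:\M\to\R^d$ with $V(x)\in T_x\M$ for all $x$. The space of vector fields carries the norm $\|\cdot\|$. The flow of a Lipschitz field $V$ is written $e^{sV}$, and the Lie bracket of smooth fields is $[V,W]=DW\,V-DV\,W$. Smooth fields $g_1,\dots,g_m$ are \emph{bracket generating} if, together with their iterated brackets, they span $T_x\M$ at every $x\in\M$. By the Jacobi identity, the same span is obtained from the nested brackets
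\begin{equation}\label{eq:nested}
[g_{i_1},[g_{i_2},\dots,[g_{i_{k-1}},g_{i_k}]\dots]],\qquad k\ge1 .
\end{equation}

Finally, ${\rm Diff}_0(\M)$ consists of the diffeomorphisms $Y$ \emph{isotopic} to $I$. This means that there are diffeomorphisms $Y_t$, $t\in[0,1]$, with $Y_t(x)$ smooth in $(t,x)$, $Y_0=I$ and $Y_1=Y$. The inverse $Y_t^{-1}(x)$ is then also smooth in $(t,x)$.\footnote{The requirement that each $Y_t$ be a diffeomorphism is left implicit in \cite{ezop}. It is the usual meaning of isotopy, and the one used in the result of \cite{ac} that is invoked there.}

\section{Problem Formulation}

In this section, we recall the model of \cite{ezop} and state our hypotheses. Given an activation function $\sigma:\R\to\R$ and vector fields $g_1,\dots,g_m$, the manifold invariant neural ODE is
\begin{equation}\label{eq:node}
\dot x(t)=\sum_{i=1}^m a_i(t)\,\sigma\big(w_i(t)^Tx(t)+b_i(t)\big)\,g_i(x(t)),\qquad x(0)=x_0\in\M .
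\end{equation}
The weights $a_i,b_i:[0,1]\to\R$ and $w_i:[0,1]\to\R^d$ are piecewise constant, with finitely many pieces. The output of the network is the time-one map $X:x_0\mapsto x(1)$.

\begin{problem}
Is every $Y\in{\rm Diff}_0(\M)$ a uniform limit of time-one maps of \eqref{eq:node}?
\end{problem}

We use one assumption on the vector fields and one on the activation function.

\begin{assumption}\label{as:g}
The fields $g_1,\dots,g_m$ are smooth and tangent to $\M$.
\end{assumption}

\begin{assumption}\label{as:sigma}
The activation function has the following properties.
\begin{enumerate}
\item \textbf{(Regularity)} It is locally Lipschitz.
\item \textbf{(Density)} Every $f\in C^\infty(\M)$ is a uniform limit on $\M$ of finite linear combinations of the functions $x\mapsto\sigma(w^Tx+b)$, with $w\in\R^d$ and $b\in\R$.
\end{enumerate}
\end{assumption}

In \cite{ezop}, $\sigma$ is globally Lipschitz, and the linear combinations must approximate both a function and its first derivatives on every ball. Extending $f$ to $\R^d$ and taking a ball that contains $\M$, we see that those hypotheses imply Assumption~\ref{as:sigma}. For any continuous non-polynomial $\sigma$, these combinations are dense in $C(K)$ for every compact $K\subset\R^d$ \cite{llps}. So Assumption~\ref{as:sigma} covers every locally Lipschitz non-polynomial activation.

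\section{Analysis}

On an interval where the weights are constant, the right-hand side of \eqref{eq:node} is a Lipschitz tangent field on a compact manifold. Solutions therefore exist, are unique, and remain on $\M$. Let $\G$ be the set of all time-one maps. For a vector field $V$ and $h\ne0$, define
\begin{equation}\label{eq:T}
\rho_h(V)=\inf_{\Phi\in\G}\Big\|\frac{\Phi-I}{h}-V\Big\|,
\qquad
\T=\Big\{V:\ \lim_{h\to0}\rho_h(V)=0\Big\}.
\end{equation}
Equivalently, $V\in\T$ if there are maps $\Phi_h\in\G$ with
\[
\Phi_h=I+hV+o(h).
\]
Here $h$ takes both signs. We require no regularity of $\Phi_h$ in $h$, and no bound on its weights or on its Lipschitz constant.

Only three facts about $\G$ will be needed.
\begin{itemize}
\item[(P1)] \emph{$\G$ is a set of maps $\M\to\M$ that is closed under composition.} Indeed, two networks can be run one after the other, each in half the time and with its $a_i$ doubled.
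\item[(P2)] \emph{Each neuron field $N(x)=\sigma(w^Tx+b)g_i(x)$ lies in $\T$.} Constant weights with $a_i=h$ and $a_j=0$ for $j\ne i$ give $e^{hN}\in\G$, and $e^{hN}=I+\int_0^hN\circ e^{sN}\,ds=I+hN+o(h)$.
\item[(P3)] \emph{$e^{sg_i}\in\G$ for all $s\in\R$ and all $i$.} By density, $\sigma(b)\neq0$ for some $b$. Take $w_i=0$, $b_i=b$, $a_i=s/\sigma(b)$, and $a_j=0$ for $j\ne i$.
\end{itemize}

The plan of the proof is as follows. Lemma~\ref{lem:T} and Proposition~\ref{prop:all}, both proved in the appendix, deduce from these facts that $\T$ contains every smooth vector field. Consequently, when an isotopy is cut into $n$ steps, the network can imitate each step with error $o(1/n)$. We exchange the true steps for their imitations in chronological order. Each error then passes only through the remaining part of the true isotopy, whose Lipschitz constant is bounded independently of $n$.

\begin{theorem}\label{thm:main}
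Let Assumptions \ref{as:g} and \ref{as:sigma} hold, and let $g_1,\dots,g_m$ be bracket generating on $\M$. For every $Y\in{\rm Diff}_0(\M)$ and $\epsilon>0$, there are piecewise constant weights $(a_i,w_i,b_i)$ for which the time-one map $X$ of \eqref{eq:node} satisfies
\[
\sup_{x\in\M}|X(x)-Y(x)|\le\epsilon .
\]
\end{theorem}

\begin{proof}
Let $Y_t$ be an isotopy from $I$ to $Y$, with velocity field $V_t=(\partial_tY_t)\circ Y_t^{-1}$. Each $V_t$ is smooth, so it lies in $\T$ by Proposition~\ref{prop:all}. Since $t\mapsto V_t$ is continuous, the set $\{V_t:t\in[0,1]\}$ is compact, and Lemma~\ref{lem:T}(i) gives
\[
r(h):=\sup_{t\in[0,1]}\rho_h(V_t)\longrightarrow0\qquad\text{as }h\to0 .
\]

Put $h=1/n$ and $S_k=Y_{kh}\circ Y_{(k-1)h}^{-1}$ for $k=1,\dots,n$. Taylor's formula in $t$ gives $\|S_k-I-hV_{(k-1)h}\|\le Ch^2$, where $C$ depends only on the isotopy. By \eqref{eq:T}, there is $\Phi_k\in\G$ with $\|\Phi_k-I-hV_{(k-1)h}\|\le h(r(h)+h)$. Hence
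\[
\|\Phi_k-S_k\|\le h\big(r(h)+(C+1)h\big).
\]

Now consider the maps
\[
Z_k=S_n\circ\dots\circ S_{k+1}\circ\Phi_k\circ\dots\circ\Phi_1,\qquad k=0,\dots,n .
\]
We have $Z_0=Y$, and $X:=Z_n\in\G$ by (P1). The map $Y\circ Y_t^{-1}(x)$ is smooth in $(t,x)$, so it has a Lipschitz constant $L$ in $x$ that does not depend on $t$. Since $S_n\circ\dots\circ S_{k+1}=Y\circ Y_{kh}^{-1}$, it follows that $\|Z_k-Z_{k-1}\|\le L\|\Phi_k-S_k\|$. Summing over $k$,
\[
\|X-Y\|\le L\big(r(h)+(C+1)h\big),
\]
which is at most $\epsilon$ for large $n$.
\end{proof}

It is worth noting where the savings come from. The only maps differentiated in the argument, here or in the appendix, are smooth by hypothesis. The approximating networks are never differentiated, and no bound on their Lipschitz constants is used. This is why the derivative part of the density assumption in \cite{ezop} can be dropped, and why ReLU needs no separate treatment. Also, the flow of a sum, a bracket or a limit of fields is never formed. This removes the product formulas and the Gr\"onwall estimates of the Lie-algebraic approach, as well as the reduction of $Y$ to a product of autonomous flows.

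\section{Examples}

In this section, we apply the argument to the two architectures trained in \cite{ezop}. In both, $g_i(x)=B_ix$, where the skew-symmetric matrices $B_i$ are given by
\[
B_1v=e_3\times v,\qquad B_2v=e_2\times v,\qquad B_3v=e_1\times v\qquad(v\in\R^3).
\]
The trained networks are ResNets, namely finite compositions of layers
\begin{equation}\label{eq:layer}
x\longmapsto\exp\Big(\sum_{i=1}^m a_i\,\sigma(\langle w_i,x\rangle+b_i)\,B_i\Big)x,
\end{equation}
where we have absorbed the time step into $a_i$.

\medskip\noindent\textbf{Example 1: The sphere.}
Let $\M=\mathbb{S}^2$ and $m=2$. Then $[g_1,g_2](x)=(B_2B_1-B_1B_2)x=B_3x$. The three vectors $e_j\times x$ span $x^\perp=T_x\mathbb{S}^2$, so $g_1,g_2$ are bracket generating.

\medskip\noindent\textbf{Example 2: The rotation group.}
Let $\M=SO(3)\subset\R^{3\times3}$ and $m=3$. The matrices $B_1x,B_2x,B_3x$ form a basis of $T_xSO(3)$, so no brackets are needed.

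\medskip\noindent\textbf{Discussion.}
Under Assumption~\ref{as:sigma}, Theorem~\ref{thm:main} applies to the neural ODE in both examples. Its proof also applies directly to the ResNets. Let $\G$ now be the set of finite compositions of layers \eqref{eq:layer}. Property (P1) is clear. Property (P2) holds because, uniformly on $\M$,
\[
\exp\big(h\sigma(\langle w,x\rangle+b)B_i\big)x=x+h\sigma(\langle w,x\rangle+b)B_ix+O(h^2).
\]
Property (P3) follows from the same choice of weights as before. These ResNets therefore approximate every element of ${\rm Diff}_0(\M)$ uniformly, and no separate analysis of the discretization error is required.

\section{Conclusion}

We gave an elementary proof of the universal approximation theorem of \cite{ezop}, under weaker conditions on the activation function, by working with the velocities that a network can realize at the identity. The same proof covers continuous and discrete depth. Like the original, it is qualitative, and it does not recover the exact controllability theorem of \cite{ac}. A natural next step is to estimate the number of layers needed to make the error in \eqref{eq:T} small, which would turn the final inequality of the proof into a bound on the depth.

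\appendix
\section{Supplementary results}

We prove here the two statements about $\T$ used above. Assumptions \ref{as:g} and \ref{as:sigma} are in force, and $\G$ enters only through (P1)--(P3).

\begin{lemma}\label{lem:T}
The set $\T$ has the following properties.
\begin{itemize}
\item[(i)] It is closed, and $\rho_h\to0$ uniformly on its compact subsets.
\item[(ii)] It is a linear space.
\item[(iii)] If $V\in\T$ is smooth, then $[g_i,V]\in\T$ for each $i$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $V$ is within $\delta$ of one of the fields $W_1,\dots,W_p\in\T$, the triangle inequality gives
\[
\rho_h(V)\le\delta+\max_j\rho_h(W_j),
\]
and the maximum tends to $0$ with $h$. For every $\delta>0$, this applies to a point of the closure of $\T$ with $p=1$, and to all points of a compact subset of $\T$ at once with a finite $\delta$-net.

(ii) Let $\Phi_h=I+hV+o(h)$ and $\Psi_h=I+hW+o(h)$ belong to $\G$. For $c\ne0$, the maps $\Phi_{ch}$ show that $cV\in\T$, and $0\in\T$ because $I\in\G$. Since $V$ is uniformly continuous, $\|V\circ\Psi_h-V\|\to0$. Therefore
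\[
\Phi_h\circ\Psi_h=\Psi_h+hV\circ\Psi_h+o(h)=I+h(V+W)+o(h),
\]
and $V+W\in\T$ by (P1).

(iii) Let $\Phi_h$ be as above. Fix $s\in\R$, and put $P=e^{sg_i}$ and $Q=e^{-sg_i}$. By (P1) and (P3), $Q\circ\Phi_h\circ P\in\G$. Expanding the smooth map $Q$ to first order gives
\[
Q\circ\Phi_h\circ P=Q\circ\big(P+hV\circ P+o(h)\big)=I+hV^s+o(h),
\]
where $V^s(x)=DQ(P(x))\,V(P(x))$ is the pullback of $V$ by $e^{sg_i}$. Thus $V^s\in\T$ for every $s$. The field $V^s(x)$ is smooth in $(s,x)$, with $V^0=V$, and $\partial_sV^s|_{s=0}=[g_i,V]$ by the usual formula for the Lie derivative \cite[Theorem 9.38]{lee}. So the fields $(V^s-V)/s$, which lie in $\T$ by (ii), converge uniformly to $[g_i,V]$ as $s\to0$. The claim follows from (i).
\end{proof}

\begin{proposition}\label{prop:all}
If $g_1,\dots,g_m$ are bracket generating, then $\T$ contains every smooth vector field.
\end{proposition}

\begin{proof}
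Let $\E$ be the set of smooth fields $V$ such that $fV\in\T$ for all $f\in C^\infty(\M)$. By the density assumption, $fg_i$ is a uniform limit of linear combinations of neuron fields. Hence $g_i\in\E$, by (P2) and Lemma~\ref{lem:T}(i),(ii). If $V\in\E$ and $f\in C^\infty(\M)$, the Leibniz rule and Lemma~\ref{lem:T}(ii),(iii) give
\[
f\,[g_i,V]=[g_i,fV]-(Df\,g_i)\,V\in\T ,
\]
so $[g_i,V]\in\E$. By induction, $\E$ contains all the brackets \eqref{eq:nested}.

At each $x\in\M$ we can therefore choose $E_1,\dots,E_\ell\in\E$ whose values form a basis of $T_x\M$. They remain a basis on an open neighborhood $U$ of $x$. A smooth field with support in $U$ has the form $\sum_jf_jE_j$ with $f_j\in C^\infty(\M)$, and so it lies in $\T$. By compactness and a partition of unity, every smooth field is a finite sum of such fields.
\end{proof}

\end{document}
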